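# A Short Proof of the Uniform kNN Convergence Rate for Functional M-Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bachir, Almanjahie and Attouch stated an almost complete convergence rate for the kernel k Nearest Neighbors (kNN) estimator of the M-regression, at a fixed point and uniformly in the number of neighbors. We prove it using only Markov's inequality and two binomial tail bounds, and we remove their entropy condition. We assume independent and identically distributed data, a strictly convex differentiable loss, their small-ball and kernel conditions, Hölder regularity, and a score that is bounded or has a bounded conditional exponential moment. Polynomial moments suffice if the number of neighbors grows fast enough. The original statement leaves the bias exponent undefined and the moment condition ambiguous. We supply the exponent, and we show that the statement is false under the weaker readings of the moment condition.

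**Keywords:** Functional data analysis, robust regression, kNN method, uniform in the number of neighbors (UINN) consistency, almost complete convergence.

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Fix $x\in\mathcal F$ and a loss $\rho$, and put $\Gamma_z(t)=\mathbb E[\rho(Y,t)\mid X=z]$. The M-regression at $x$ is the minimizer, taken to be unique,

$$\theta_x=\operatorname*{argmin}_{t\in\mathbb R}\Gamma_x(t).\tag{1}$$

Write $D=d(x,X)$ and $D_i=d(x,X_i)$, and let $h_k$ be the $k$-th smallest of $D_1,\dots,D_n$. For a kernel $K$, the kNN estimator $\hat\theta_{x,k}$ minimizes

$$\hat\Gamma_{x,k}(t)=\frac{\sum_{i=1}^nK(D_i/h_k)\,\rho(Y_i,t)}{\sum_{i=1}^nK(D_i/h_k)}.\tag{2}$$

Error bounds that hold for all $k$ in a range are useful because they also cover a $k$ selected from the data.

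For a deterministic bandwidth, the convergence rate of functional robust regression is due to Azzedine et al. [Azzedine, Laksaci and Ould Saïd (2008)]. Functional kNN regression was studied by Burba et al. [Burba, Ferraty and Vieu (2009)]. UINN results were obtained by Kara-Zaitri et al. [Kara-Zaitri, Laksaci, Rachdi et al. (2017)], following the empirical process approach of Einmahl and Mason [Einmahl and Mason (2005)]. Related bounds for unweighted neighbors in $\mathbb R^d$ appear in [Jiang (2019); Portier (2021)].

The theorem that concerns us is that of Bachir et al. [Bachir, Almanjahie and Attouch (2020)], and we know of no other proof of it. Their argument treats the numerator, the denominator and the bias separately and places a grid on the values of $t$. It then controls a continuum of bandwidths by a Bernstein inequality for empirical processes. Three of its four lemmas are stated without proof.

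We aim to show that none of these steps is needed. By convexity, it is enough to know the sign of the empirical score at two points. Moreover, every bandwidth $h_k$ is one of the $n$ distances $D_j$, and the observation that supplies it receives weight zero. Given $D_j$, the score is therefore a sum of $n-1$ independent variables. One exponential moment controls its sign, and a union bound over $j$ gives the uniformity in $k$.

Both ideas have precedents. The sign argument goes back to Huber [Huber (1964)]; see [Hjort and Pollard (1993)] for the general convexity method. Bachir et al. also begin with it, but derive their rate from a bound that is uniform in $t$. Conditioning on the neighbor that determines the radius is classical [Kaufmann and Reiss (1992)]. The closest argument we know is that of Chaudhuri and Dasgupta [Chaudhuri and Dasgupta (2014)], who combine this conditioning with a binomial bound on the radius, for unweighted classification with a single $k$. Our contribution is to apply these ideas directly to the unnormalized kernel score.

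Section 2 contains the conditions, the theorem and its proof, followed by a variant for polynomial moments and by counterexamples. Section 3 concludes.

## 2 Main results

Put $\phi_x(r)=\mathbb P(D\le r)$ and $\phi_x^{-1}(u)=\inf\{r:\phi_x(r)\ge u\}$. Bachir et al. tacitly exclude ties among the distances, since their $h_k$ is the radius of a ball holding exactly $k$ points. We retain only the requirement $\mathbb P(D=0)=0$.

Let $\psi=\partial\rho/\partial t$ and $\Gamma_z'(t)=\mathbb E[\psi(Y,t)\mid X=z]$. For a convex loss, this is the derivative of $\Gamma_z$ wherever $\Gamma_z$ is finite near $t$, because difference quotients are monotone. For some $\delta>0$, let $I=[\theta_x-\delta,\theta_x+\delta]$ and $\Psi=\sup_{t\in I}|\psi(Y,t)|$. By monotonicity, this supremum is attained at an endpoint of $I$. For integers $1\le k_{1,n}\le k_{2,n}\le n$, set

$$r_n=\phi_x^{-1}\Big(\frac{k_{2,n}}n\Big),\qquad v_n=\sqrt{\frac{\log n}{k_{1,n}}}.$$

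The letters $C,C'$ denote positive constants that may change from line to line. We keep the original numbering of the conditions.

**(A1)** $\phi_x(r)>0$ for all $r>0$, and $\phi_x(sr)/\phi_x(r)\to\tau_x(s)$ as $r\to0$, for each $s\in(0,1)$.

**(A2)** $\Gamma_x$ is of class $\mathcal C^2$ on $I$. For some $b>0$, one of the following holds for all $t\in I$ and all $z$ in a neighborhood of $x$:

- (a) $|\Gamma'_z(t)-\Gamma'_x(t)|\le Cd^b(x,z)$, in which case we put $\beta=b$;
- (b) $|\Gamma_z(t)-\Gamma_x(t)|\le Cd^b(x,z)$, in which case we put $\beta=b/2$.

**(A3)** $\rho(y,\cdot)$ is strictly convex and differentiable, and $\mathbb E[e^{a\Psi}\mid X]\le C$ a.s. for some $a>0$.

**(A4)** $C\mathbb 1_{(0,1/2)}\le K\le C'\mathbb 1_{(0,1/2)}$, the kernel is of class $\mathcal C^1$ on $(0,1/2)$, and $K(1/2)-\int_0^{1/2}K'(s)\tau_x(s)\,ds>0$.

**(A6)** $r_n\to0$ and $v_n\to0$.

We do not use the original entropy condition (A5), nor the requirement $\log n=o\big(n\phi_x^{-1}(k_{1,n}/n)\big)$ from the original (A6). Two points in the printed statement need interpretation.

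*The exponent.* It is printed as $\min(k_1,k_2)$, but no smoothness indices $k_1,k_2$ are defined. The printed Hölder condition is of type (b), whereas the original bias lemma concerns $\Gamma'$ and calls for type (a). We treat both. Under (b), the exponent $b/2$ cannot be improved in general (Example 2).

*The moments.* The original (A3) asks for a bounded conditional second moment and for "$\mathbb E[|\psi(Y,t)|^p]<C<\infty$, $p>1$". If this means all $p$ with one constant, then letting $p\to\infty$ shows that $\Psi$ is bounded, so our (A3) holds. If it means a single $p$, or a constant depending on $p$, the original theorem is false (Example 1). Section 2.1 proves it in those cases under an added growth condition on $k_{1,n}$.

**Theorem:** *Assume (A1)–(A4) and (A6). Almost surely, for all large $n$, the estimator $\hat\theta_{x,k}$ exists and is unique for every $k\in[k_{1,n},k_{2,n}]$. If moreover $\Gamma_x''(\theta_x)\neq0$, there is a constant $\eta$ such that, for all large $n$, with probability at least $1-4n^{-2}$ these estimators all exist and lie within $\eta(r_n^\beta+v_n)$ of $\theta_x$. In particular,*

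$$\sup_{k_{1,n}\le k\le k_{2,n}}|\hat\theta_{x,k}-\theta_x|=O\left(\phi_x^{-1}\Big(\frac{k_{2,n}}n\Big)^{\beta}\right)+O_{a.co.}\left(\sqrt{\frac{\log n}{k_{1,n}}}\right).\tag{3}$$

Here $T_n=O_{a.co.}(u_n)$ means that $\sum_n\mathbb P(|T_n|>\eta u_n)<\infty$ for some $\eta$.

**Proof of the Theorem**

Rescaling $K$ does not change (2), so assume $K\le1$. Put $w_n=r_n^\beta+v_n$ and $J=[\theta_x-\delta/2,\theta_x+\delta/2]$, and define

$$S(h,t)=\sum_{i=1}^nK(D_i/h)\,\psi(Y_i,t),$$

$$H_n=\Big\{h>0:\ \phi_x(h)\ge\frac{k_{1,n}}{2n},\quad \mathbb P(D<h)\le(1+3v_n)\frac{k_{2,n}}n\Big\}.$$

We use two lemmas, which are proved below. The second concerns a single observation and a deterministic bandwidth.

**Lemma 1:** *For large $n$, with probability at least $1-2n^{-2}$, we have $h_k\in H_n$ for all $k\in[k_{1,n},k_{2,n}]$.*

**Lemma 2:** *There is a constant $A>0$ such that the following holds for large $n$. Let $h\in H_n$, let $t\in J$ satisfy $|\Gamma_x'(t)|\ge Aw_n$, and let $\sigma$ be the sign of $\Gamma'_x(t)$. Then $Z_h=\sigma v_nK(D/h)\psi(Y,t)$ satisfies $\mathbb E e^{-Z_h}\le n^{-6/n}$.*

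Take $t$ and $\sigma$ as in Lemma 2, and fix $j$. Since $K(1)=0$, the $j$-th term of $S(D_j,t)$ vanishes. The other observations are independent of $D_j$. Hence, given $D_j=h$, the variable $\sigma v_nS(D_j,t)$ is a sum of $n-1$ independent copies of $Z_h$. Markov's inequality gives

$$\mathbb P\big(D_j\in H_n,\ \sigma S(D_j,t)\le0\big)\le\sup_{h\in H_n}\big(\mathbb Ee^{-Z_h}\big)^{n-1}\le n^{-3}.\tag{4}$$

Now let $t_-<t_+$ be deterministic points of $J$ with $\Gamma_x'(t_-)\le-Aw_n$ and $\Gamma_x'(t_+)\ge Aw_n$. Sum (4) over $j$ and over these two points. Every $h_k$ is some $D_j$, so Lemma 1 shows that, with probability at least $1-4n^{-2}$,

$$S(h_k,t_-)<0<S(h_k,t_+)\qquad\text{for all }k\in[k_{1,n},k_{2,n}].$$

On this event some weight in (2) is positive. Thus $\hat\Gamma_{x,k}$ is well defined and strictly convex, and its derivative has the sign of $S(h_k,\cdot)$. It therefore has a unique minimizer, which lies in $(t_-,t_+)$.

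It remains to choose the two points. First take $t_\pm=\theta_x\pm\delta/2$. As $\theta_x$ is the only minimizer of the convex function $\Gamma_x$, we have $\pm\Gamma_x'(t_\pm)>0$. Since $w_n\to0$, this choice is admissible for large $n$, and the Borel–Cantelli lemma gives existence and uniqueness.

If $\Gamma''_x(\theta_x)\ne0$, it is positive, and we take $t_\pm=\theta_x\pm\eta w_n$ with $\eta=2A/\Gamma_x''(\theta_x)$. Then $\pm\Gamma_x'(t_\pm)=(2A+o(1))w_n$, so this choice is also admissible for large $n$. It gives the rate. ∎

**Proof of Lemma 1:**

We may write $D_i=\phi_x^{-1}(U_i)$ with independent uniform variables $U_i$ on $(0,1)$. Then $h=h_k$ is a.s. positive and satisfies $\mathbb P(D<h)\le U_{(k)}\le\phi_x(h)$. So it suffices to bound $U_{(k_{1,n})}$ from below and $U_{(k_{2,n})}$ from above.

For a binomial variable $N$ with mean $\mu$, the Chernoff bounds state that $\mathbb P(N\ge2\mu)\le e^{-\mu/3}$ and $\mathbb P(N\le\mu-s)\le e^{-s^2/(2\mu)}$ for $0<s<\mu$ [Mitzenmacher and Upfal (2005), Chapter 4]. Apply them to the number of $U_i$ below each threshold. For large $n$,

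$$\mathbb P\Big(U_{(k_{1,n})}<\frac{k_{1,n}}{2n}\Big)\le e^{-k_{1,n}/6}\le n^{-2},$$

$$\mathbb P\Big(U_{(k_{2,n})}>(1+3v_n)\frac{k_{2,n}}n\Big)\le\exp\Big(-\frac{9v_n^2k_{2,n}}{2(1+3v_n)}\Big)\le n^{-2},$$

since $v_n\to0$ and $v_n^2k_{2,n}\ge\log n$. ∎

**Proof of Lemma 2:**

Put $W=K(D/h)$, so that $0\le W\le\mathbb 1_{\{D<h\}}$. No constant below depends on $A$, $n$, $h$ or $t$.

*The weight.* In (A4) we have $K(1/2)=0$, so $\tau_x(s)>0$ for some $s\in(0,1/2)$. Thus $\phi_x(sh)/\phi_x(h)$ is bounded away from zero for $h$ below some $h_0$. For $h\ge h_0$ it is at least $\phi_x(sh_0)>0$. Hence, for some $\kappa>0$,

$$\mathbb EW\ge C\phi_x(sh)\ge\kappa\,\phi_x(h).\tag{5}$$

*The bias.* For $t\in J$ and small $d(x,z)>0$,

$$|\Gamma_z'(t)-\Gamma_x'(t)|\le Cd^\beta(x,z).\tag{6}$$

Under (A2)(a) this is the hypothesis. Under (A2)(b), put $u=d^{b/2}(x,z)\le\delta/2$. Convexity and Taylor's formula give

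$$\Gamma_z'(t)\le\frac{\Gamma_z(t+u)-\Gamma_z(t)}u\le\frac{\Gamma_x(t+u)-\Gamma_x(t)}u+Cu\le\Gamma_x'(t)+C'u,$$

and the backward difference gives the lower bound.

So $|\Gamma_X'(t)-\Gamma_x'(t)|\le Cr_n^\beta$ a.s. on $\{D\le r_n\}$. Elsewhere this difference is bounded, by (A3). If $h>r_n$, the definition of $H_n$ and the inequalities $\phi_x(h)\ge\phi_x(r_n)\ge k_{2,n}/n$ give

$$\mathbb P(r_n<D<h)\le3v_nk_{2,n}/n\le3v_n\phi_x(h).$$

If $h\le r_n$, this probability is zero. In both cases $\mathbb E[W|\Gamma_X'(t)-\Gamma_x'(t)|]\le Cw_n\phi_x(h)$. Together with (5), this yields

$$\mathbb EZ_h=\sigma v_n\mathbb E[W\Gamma_X'(t)]\ge(\kappa A-C)\,v_nw_n\,\phi_x(h).\tag{7}$$

*The exponential moment.* We have $|Z_h|\le v_n\Psi\mathbb 1_{\{D<h\}}$. Once $v_n\le a/2$, condition (A3) gives $\mathbb E[Z_h^2e^{|Z_h|}]\le C'v_n^2\phi_x(h)$. Choose $A$ so that $\kappa A-C\ge C'+12$. From $e^{-u}\le1-u+u^2e^{|u|}$, (7) and $w_n\ge v_n$, we obtain

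$$\mathbb Ee^{-Z_h}\le1-12v_n^2\phi_x(h)\le1-\frac{6\log n}n\le n^{-6/n}.\qquad∎$$

### 2.1 Polynomial moments

The same proof handles heavier tails.

**Proposition:** *Replace the exponential moment in (A3) by*

$$\mathbb E[\Psi^2\mid X]\le C\ \text{ a.s.}\qquad\text{and}\qquad\sum_nn\,\mathbb P(\Psi>1/v_n)<\infty.$$

*Then the Theorem holds with $4n^{-2}+n\mathbb P(\Psi>1/v_n)$ in place of $4n^{-2}$. The series converges, in particular, if $\mathbb E\Psi^p<\infty$ and $k_{1,n}\ge n^\gamma$ with $\gamma p>4$.*

**Proof:** Inequality (7) is unaffected, and $\mathbb EZ_h^2\le C'v_n^2\phi_x(h)$. Let $G=\mathbb 1_{\{\Psi\le1/v_n\}}$. Then $Ge^{-Z_h}\le1-Z_h+Z_h^2$, because $|Z_h|\le1$ when $G=1$ and the right side is always positive. So Lemma 2 holds for $\mathbb E[Ge^{-Z_h}]$.

Consequently (4) holds for the intersection of its event with the event that all $n$ observations have $G=1$. The latter fails with probability at most $n\mathbb P(\Psi>1/v_n)$, and the rest of the proof is unchanged. The last assertion follows from $\mathbb P(\Psi>1/v_n)\le v_n^p\,\mathbb E\Psi^p$. ∎

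### 2.2 Counterexamples to other readings

These examples play no part in the proof. In all of them $\mathcal F=[0,1]$ with the usual distance, $x=0$, $K(s)=(1-s)\mathbb 1_{(0,1/2)}(s)$ and $k_{1,n}=k_{2,n}=k$. This kernel generates a pointwise measurable VC class, so the original (A5) holds.

In the first two examples $X$ is uniform. Then the original (A1) and (A4) hold, and so does the original (A6) whenever $\log n\ll k\ll n$. We write $\omega_i$ for the normalized weights in (2).

**Example 1 (finite moments of all orders do not suffice).** Let $Y$ be symmetric and independent of $X$, with $\mathbb P(|Y|>y)=\exp(-y^{1/3})$. Take $\rho(y,t)=(y-t)^2$ and $k=\lfloor\log^2n\rfloor$. Then $\Gamma_z(t)=\mathbb EY^2+t^2$ and $\theta_x=0$.

With probability $1-2^{1-k}\ge1/2$ the weights are defined. In that case $\hat\theta_{x,k}=\sum_i\omega_iY_i$, and some $\omega_j\ge1/k$. Given the $X_i$, the sum of the other terms is symmetric and independent of $Y_j$. Therefore, for large $n$,

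$$\mathbb P(|\hat\theta_{x,k}|\ge1)\ge\tfrac14\,\mathbb P(|Y|\ge k)\ge\tfrac14e^{-(\log n)^{2/3}}\ge\frac1{4n}.$$

These probabilities are not summable, so even almost complete consistency fails.

**Example 2 (the exponent under (A2)(b)).** Let $g$ be smooth and supported in $[-1,1]$, with $|g''|\le1/4$ and $g'(0)=-c<0$. Take $Y=X$ and

$$\rho(y,t)=\tfrac12\Big(\sqrt{1+t^2}+y\,g(t/\sqrt y)\Big),\qquad0\le y\le1,$$

where the second term is zero at $y=0$. Then $|\psi|\le1$ and $0<\partial_t^2\rho\le1$. With $u=t/\sqrt y$, the derivative $\partial_y\rho=g(u)/2-ug'(u)/4$ is bounded. Thus $\Gamma_z(t)=\rho(z,t)$ satisfies the printed Hölder condition with $b=1$. Also $\theta_x=0$ and $\Gamma_x''(0)>0$.

Since $\psi(y,0)=-c\sqrt y/2$ and $\hat\Gamma''_{x,k}\le1$, we have $\hat\theta_{x,k}\ge\frac c2\sum_i\omega_i\sqrt{X_i}$. Let $k=\lfloor n^{9/10}\rfloor$. In probability, $h_k\sim k/n$, and the proportion of positively weighted points that exceed $h_k/4$ tends to $1/2$. Hence $\hat\theta_{x,k}\ge C\sqrt{r_n}$ with probability tending to one, while $v_n=o(\sqrt{r_n})$. So (3) fails for every exponent larger than $1/2$.

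**Example 3 (the value $K(1/2)$).** We have taken $K(1/2)=0$, as the bounds in (A4) require. If $K(1/2)$ is read as a left limit instead, one must add that $\tau_x\not\equiv0$. The proof then applies unchanged, because $\tau_x(s^2)=\tau_x(s)^2$ provides an $s<1/2$ with $\tau_x(s)>0$.

To see that this addition is needed, take $\phi_x(r)=e^{1-1/r}$ and $k=\lfloor n^{1/3}\rfloor$. Here $\tau_x\equiv0$ and $\phi_x(h/2)=\phi_x(h)^2/e$. With probability tending to one, $h_k\le h^*:=\phi_x^{-1}(2k/n)$. Since $n\phi_x(h^*/2)=4k^2/(en)\to0$, all the weights in (2) vanish with probability tending to one.

## 3 Conclusion

At a fixed point, uniformity in the number of neighbors costs only a union bound over the $n$ observed distances. For a strictly convex differentiable loss, the UINN rate then follows from one exponential moment of a single observation, with no entropy condition, no grid and no separate study of the denominator. The rate holds for bounded or conditionally subexponential scores, and for polynomial moments when $k_{1,n}$ grows fast enough. The argument relies on independence and on a fixed $x$. It does not address dependent data or uniformity in $x$.
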